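# Sharp Initialization-Dependent Risk Bounds for Cloud-Assisted Hyperplane Learning at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Burago and Levorato train an on-sensor hyperplane classifier under cloud supervision and prove that its risk converges. We determine how large the limit can be. Although the data need not be Gaussian, their recursion has a Lyapunov function built from the Gaussian density and tail. It assigns an explicit number $\sigma\in[0,1]$ to every pair of an initial hyperplane and a comparator. Under the original independence, moment, and density conditions, and as the learning rates shrink, the limiting risk is at most $1/\sigma$ times that of the comparator whenever $\sigma>0$. For nonparallel hyperplanes in dimension at least two, this factor cannot be improved, and we also identify exactly the initial rules that succeed on all bounded data separated by the comparator with a margin. Finally, we construct separable data on which, at small rates and from a zero threshold, every initial direction outside an arbitrarily small cap leads with high probability to missing all positives.**

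## I. Introduction

A sensor that must react within one time slot cannot wait for the cloud, and often cannot run the cloud's classifier either. Burago and Levorato [1] therefore give the sensor a simple rule that the cloud keeps retraining. Their concrete instance is a hyperplane with a unit normal and a free threshold, whose risk charges each misclassified observation its distance to the hyperplane. They prove that the risk converges and that its quasi-gradient vanishes along a subsequence. This risk, studied for finite samples in [2], is nonconvex because of the unit normal, so neither conclusion says whether the learned rule is any good.

Two lines of research come close to this issue. The perceptron convergence theorem [3] is distribution-free, but concerns unnormalized weights. Analyses of normalized updates, such as [4], measure progress by the cosine between the current and target normals, for hyperplanes through the origin and specific distributions. General thresholds are handled by other algorithms under log-concavity [5]. We know of no distribution-free guarantee on the limiting risk of the recursion of [1], for which the cosine can decrease even on noiseless data. This leads to the following question:

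> *Given only the rule with which the sensor starts, against which hyperplanes, and within what factor, is its final risk guaranteed to compete?*

We answer it in the limit of small learning rates. Theorem 1 gives the factor, and Theorem 2 gives a mistake bound for arbitrary bounded streams with a margin. Theorem 3 shows that the factor and the condition on the initial rule are both sharp for nonparallel hyperplanes. Theorem 4 shows that redrawing the initial direction need not help.

All four results rest on one Lyapunov function, obtained from a Gaussian integrating factor. The use of integrating factors to analyze gradient flows is borrowed from Azulay *et al.* [6]. Vega *et al.* [7] apply it to weight normalization and obtain radial potentials. Our smoothness estimate for the risk follows [1].

## II. On-Sensor Hyperplane Learning

At time $t$, the sensor extracts features $x_t\in\mathbb R^d$, and the cloud supplies a reference decision $y_t\in\{0,1\}$. A rule is a point $\tau=\mathrm{vec}[\theta,\mu]$ with $\|\theta\|=1$. It declares $x$ positive when

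$$\ell_\tau(x)\triangleq\langle\theta,x\rangle-\mu=\langle\tau,\hat x\rangle>0,\qquad \hat x\triangleq\mathrm{vec}[x,-1].$$

With the signed error $J\triangleq\mathbb 1[\ell_\tau(x)>0]-y$, its risk is

$$V(\tau)\triangleq\mathbb E[J\ell_\tau(x)]=\mathbb E[(\ell_\tau(x))_+-y\ell_\tau(x)].\tag{1}$$

**Algorithm 1** ([1, Algorithm 2]). *Starting from $\tau_0$, let $J_t$ be the signed error of $\tau_t$ on $(x_{t+1},y_{t+1})$, and set*

$$\tilde\theta_{t+1}=\theta_t-\gamma_tJ_t(\mathbf I-\theta_t\theta_t^{\mathsf T})x_{t+1},\qquad\theta_{t+1}=\frac{\tilde\theta_{t+1}}{\|\tilde\theta_{t+1}\|},\qquad\mu_{t+1}=\mu_t+\gamma_tJ_t.$$

We write $\widehat G\triangleq J\,\mathrm{vec}[(\mathbf I-\theta\theta^{\mathsf T})x,-1]$ and $G(\tau)\triangleq\mathbb E\widehat G$, and call $\dot\tau=-G(\tau)$ the *mean flow*.

## III. The Gaussian Potential

Fix any rule $\tau^\circ=\mathrm{vec}[\theta^\circ,\mu^\circ]$ as a *comparator*, and put $\ell^\circ\triangleq\ell_{\tau^\circ}$ and $c\triangleq\langle\theta,\theta^\circ\rangle$. Let $\xi$ be a standard normal variable with density $g$ and tail $Q(u)=\mathbb P[\xi>u]$. Define

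$$\Psi(\tau)\triangleq c\,g(\mu)-|\mu^\circ|\,Q(\pm\mu),\tag{2}$$

where the sign is that of $\mu^\circ$.

The sign of $\Psi$ has a geometric meaning. Under the standard Gaussian measure, the positive and negative half-spaces of $\tau$ have centroids $m_1=g(\mu)\theta/Q(\mu)$ and $m_0=-g(\mu)\theta/Q(-\mu)$. Substitution gives

$$\Psi(\tau)=\min\{Q(\mu)\ell^\circ(m_1),\,-Q(-\mu)\ell^\circ(m_0)\}.$$

Thus $\Psi(\tau)\ge0$ exactly when $\ell^\circ(m_0)\le0\le\ell^\circ(m_1)$.

The function $B(k)\triangleq\mathbb E(k\xi-|\mu^\circ|)_+$ is continuous and strictly increasing on $[0,1]$, with $B(0)=0$. We define the *effective alignment* $\sigma\in[0,1]$ of $\tau_0$ with $\tau^\circ$ by

$$B(\sigma)=\max\{\Psi(\tau_0),0\}.\tag{3}$$

The following lemma shows, in particular, that a solution exists.

**Lemma 1.** *The potential has the following properties.*

1) *$\Psi\le c\,g(\mu)$. If $c>0$, then $\Psi\le B(c)$, with equality exactly when $\mu=\mu^\circ/c$.*
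2) *For every $(x,y)$,*
$$-\langle\nabla\Psi(\tau),\widehat G\rangle=g(\mu)\,J\,\big(c\,\ell_\tau(x)-\ell^\circ(x)\big).\tag{4}$$
3) *For every law with $\mathbb E\|x\|<\infty$,*
$$-\langle\nabla\Psi(\tau),G(\tau)\rangle\ge U(\tau)\triangleq g(\mu)\big(cV(\tau)-V(\tau^\circ)\big).\tag{5}$$

*Proof.* Property 1) follows from (2) and the representation $\Psi=\mathbb E[(c\xi-|\mu^\circ|)\mathbb 1[\xi>\pm\mu]]$.

Since $g'(\mu)=-\mu g(\mu)$, we have $\nabla\Psi=g(\mu)\,\mathrm{vec}[\theta^\circ,\mu^\circ-c\mu]$. Its projection orthogonal to $\mathrm{vec}[\theta,0]$ is $g(\mu)(\tau^\circ-c\tau)$. The same projection takes $J\hat x$ to $\widehat G$, which proves (4).

Finally, $J\ell^\circ\le(\ell^\circ)_+-y\ell^\circ$, so averaging (4) gives (5). □

By property 1), the sets $\{\Psi\ge a\}$ with $a>0$ are compact, and $\tau^\circ$ is the unique maximizer of $\Psi$. Hence these sets shrink to $\tau^\circ$ as $a\uparrow B(1)$.

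## IV. Performance Guarantees

The hypotheses of our first theorem are those of [1, Theorem 1], specialized to hyperplanes. Nothing is assumed about the reference decisions.

**Theorem 1.** *Given*

1) *i.i.d. pairs $(x_t,y_t)$;*
2) *a bound $\mathbb E\|x\|^\kappa\le C_x$ for some $\kappa>1$, or $\|x\|\le C_x$, in which case $\kappa=\infty$;*
3) *a bound $C_F$ on the density of $\langle\theta,x\rangle$, valid for all unit $\theta$;*
4) *deterministic rates $\gamma_t>0$ with $\sum_t\gamma_t=\infty$ and $\Gamma\triangleq\sum_t\gamma_t^p<\infty$, where $p\triangleq2\kappa/(\kappa+1)$, and $p=2$ for $\kappa=\infty$;*

*the limit $V_*=\lim_tV(\tau_t)$ exists almost surely, and for every comparator with $\sigma>0$:*

1) *for all $0<k<\sigma$ and $\varepsilon>0$,*
$$\mathbb P\Big[V_*>\frac{V(\tau^\circ)}{k}+\varepsilon\Big]\le\frac{C\,\Gamma^{1/p}}{\min\{\varepsilon,\,B(\sigma)-B(k)\}};\tag{6}$$
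2) *if $V(\tau^\circ)=0$, then $\mathbb P[V_*>0]\le C\,\Gamma^{1/p}/B(\sigma)$.*

*The constant $C$ depends only on $\kappa$, $C_x$, $C_F$, and $\mu^\circ$.*

*Proof.* We show that, up to small fluctuations, $V$ decreases, and $\Psi$ increases for as long as the risk exceeds $V(\tau^\circ)/k$. The constant $C$ may change between lines.

1\. Put $n_t\triangleq\gamma_t\|\hat x_{t+1}\|$, and let $\widehat G_t$ be the value of $\widehat G$ in step $t$. Since $1\le\|\tilde\theta_{t+1}\|^2\le1+n_t^2$ and $1<p\le2$,

$$\|\tau_{t+1}-\tau_t+\gamma_t\widehat G_t\|=\|\tilde\theta_{t+1}\|-1\le\min\{n_t,n_t^2\}\le n_t^p.\tag{7}$$

In particular, $\|\tau_{t+1}-\tau_t\|\le2n_t$. The gradient and Hessian of (2) are bounded on the convex set $\{\|\theta\|\le1\}\times\mathbb R$, so Taylor's formula gives

$$\Psi(\tau_{t+1})-\Psi(\tau_t)\ge-\gamma_t\langle\nabla\Psi(\tau_t),\widehat G_t\rangle-Cn_t^p.\tag{8}$$

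2\. For two rules $\tau,\tau'$, let $A=\ell_\tau(x)$ and $\Delta=\langle\tau'-\tau,\hat x\rangle$. Then

$$(A+\Delta)_+-A_+\le\Delta\mathbb 1[A>0]+|\Delta|\,\mathbb 1[|A|\le|\Delta|].$$

Split the last term according to whether $|\Delta|\le\beta\triangleq\|\tau'-\tau\|^{p/2}$. Its expectation is at most

$$2C_F\beta^2+\beta^{1-\kappa}\,\mathbb E|\Delta|^\kappa\le C\|\tau'-\tau\|^p.$$

For $\kappa=\infty$, the same bound follows directly from condition 3). With the bounded vector $S(\tau)\triangleq\mathbb E[J\hat x]$, equations (1) and (7) now yield

$$V(\tau_{t+1})-V(\tau_t)\le-\gamma_t\langle S(\tau_t),\widehat G_t\rangle+Cn_t^p.\tag{9}$$

3\. Given the past, the linear term in (8) has mean at least $\gamma_tU(\tau_t)$, by (5). The linear term in (9) has mean $-\gamma_t\|G(\tau_t)\|^2\le0$. Centering these terms and summing them defines martingales $M_t$ and $N_t$. Their increments have $L^p$ norms at most $C\gamma_t$, because $p\le\kappa$.

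For $1\le p\le2$, a martingale starting at zero satisfies $\mathbb E|M_t|^p\le2\sum_{i<t}\mathbb E|M_{i+1}-M_i|^p$ [8]. Together with Doob's maximal inequality, this shows that

$$\Xi\triangleq2\sup_t|M_t|+2\sup_t|N_t|+C\sum_tn_t^p$$

has $\mathbb E\,\Xi\le C(\Gamma^{1/p}+\Gamma)$. For all $j\le t$, we obtain

$$\Psi(\tau_t)\ge\Psi(\tau_j)+\sum_{i=j}^{t-1}\gamma_iU(\tau_i)-\Xi,\qquad V(\tau_t)\le V(\tau_j)+\Xi.\tag{10}$$

The martingale $N_t$ converges, and $V(\tau_t)-N_t-C\sum_{i<t}n_i^p$ is nonincreasing and almost surely bounded below. Hence $V_*$ exists.

4\. Consider the event $\Xi<B(\sigma)-B(k)$. If $kV(\tau_t)<V(\tau^\circ)$ for some $t$, then $V_*\le V(\tau^\circ)/k+\Xi$ by (10).

Suppose instead that $kV(\tau_t)\ge V(\tau^\circ)$ for all $t$. Whenever $\Psi(\tau_t)>B(k)$, Lemma 1 gives $c_t>k$ and $g(\mu_t)>B(k)$, so

$$U(\tau_t)\ge B(k)\big(kV(\tau_t)-V(\tau^\circ)\big)\ge0.$$

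By induction in (10), $\Psi(\tau_t)>B(k)$ for all $t$. As $\Psi$ is bounded, the series $\sum_t\gamma_t(kV(\tau_t)-V(\tau^\circ))$ converges. Therefore $V_*=V(\tau^\circ)/k$.

Markov's inequality proves (6) for $\Gamma\le1$, and the bound is trivial for $\Gamma>1$ once $C\ge1$. If $V(\tau^\circ)=0$, only the second alternative can occur, and letting $k\downarrow0$ proves conclusion 2). □

When the comparator separates the data with a margin, independence is unnecessary, and the boundary case $\Psi(\tau_0)=0$ is covered as well.

**Theorem 2.** *Given $R\ge1$, $0<\rho\le R$, and*

1) *any sequence with $\|x_t\|\le R$ and $(2y_t-1)\ell^\circ(x_t)\ge\rho$;*
2) *an initial rule with $|\mu_0|\le R$ and $\Psi(\tau_0)\ge0$;*
3) *rates $0<\gamma_t\le\rho/(4R^2)$;*

*the sum $\sum_t\gamma_t|J_t|$ is finite. If $\Psi(\tau_0)>0$, then*

$$\sum_t\gamma_t|J_t|\le\frac2\rho\ln\frac{B(1)}{\Psi(\tau_0)}.\tag{11}$$

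*Proof.* The threshold rises only when it is below $R$, and falls only when it is at least $-R$. Thus $|\mu_t|\le R+\sup_t\gamma_t\le2R$.

Consider a mistake made by a rule with $\Psi\ge0$, so that $c\ge0$. With $v=(\mathbf I-\theta\theta^{\mathsf T})x$, interpolate the update by

$$\theta(u)=\frac{\theta-uJv}{\sqrt{1+u^2\|v\|^2}},\qquad\mu(u)=\mu+uJ,\qquad0\le u\le\gamma.$$

This rotates $\theta$ through the angle $\arctan(u\|v\|)$. Hence $\|\theta'\|\le R$, and

$$\|\theta''\|^2=\|v\|^4\,\frac{1+4u^2\|v\|^2}{(1+u^2\|v\|^2)^4}\le R^4.$$

Along the path, $d\Psi/du=g(\mu)K$, where $K=c'+J(\mu^\circ-c\mu)$. By (4), $K(0)=c|\ell_\tau(x)|+|\ell^\circ(x)|\ge\rho$. Moreover, $|K'|=|c''-Jc'\mu-c|\le4R^2$. So $K>0$ on $[0,\gamma)$, and $\int_0^\gamma K\,du\ge\gamma\rho/2$.

Since $g(\mu)\ge\Psi$, each mistake strictly increases $\Psi$ and multiplies it by at least $e^{\gamma\rho/2}$. The bound $\Psi\le B(1)$ gives (11). If $\Psi(\tau_0)=0$, the same argument applies after the first mistake. □

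## V. Sharpness of the Guarantees

Call a law of $(x,y)$ *regular* if $x$ has a bounded density with compact support. Such laws satisfy conditions 2) and 3) of Theorem 1 with $p=2$. In this section the observations are i.i.d., the rates satisfy condition 4), and "w.h.p." means with probability tending to one as $\Gamma\to0$, for a fixed law and initial rule.

**Theorem 3.** *Let $d\ge2$, $\theta_0\ne\pm\theta^\circ$, and $k>\sigma$. There is a regular law under which, w.h.p.,*

1) *$V_*>V(\tau^\circ)/k$;*
2) *for all large $t$, the rule $\tau_t$ misclassifies one entire class, which has positive probability.*

*If $\Psi(\tau_0)<0$, the law can be chosen so that $\tau^\circ$ separates the classes with a positive margin.*

**Theorem 4.** *For every $d\ge2$ and $\varepsilon\in(0,1)$, there is a regular law, separated with a positive margin by some $\tau^\circ$, with the following property. From every initial rule with $\mu_0=0$ and $\langle\theta_0,\theta^\circ\rangle\le1-\varepsilon$, w.h.p., for all large $t$, the rule $\tau_t$ misses every positive and $\|\theta_t+\theta^\circ\|\le\varepsilon$.*

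Both laws have two components. A heavy one steers the hyperplane toward a chosen rule, and a light one holds it there. Subscripts on $V$ and $G$ will indicate the measure of integration. Normalizing that measure only rescales the risk and the time of the mean flow.

To build the light component, fix a rule $\bar\tau$, a point $q$ with $\ell_{\bar\tau}(q)=0$, an orthonormal basis $v_1,\dots,v_{d-1}$ of $\bar\theta^\perp$, and lengths $D,L>0$. Let $\omega_0$ have a positive atom of mass 1 at $q-D\bar\theta$, and a negative atom of mass 2 at each point $q\pm Lv_i$. Let $\omega_h$ spread each atom uniformly over a ball of radius $h$. Write $\bar\Psi$ for the potential with comparator $\bar\tau$.

**Lemma 2.** *Given*

1) *levels $0<a<b<\bar\Psi(\bar\tau)$ such that $\tan\angle(\theta,\bar\theta)<L/(D\sqrt d)$ on $\{\bar\Psi\ge a\}$;*
2) *a measure $\nu$, either zero or a regular law, with $V_\nu(\bar\tau)=0$;*
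3) *a compact set $\mathcal K$ of rules, from each of which the mean flow of $\nu$ visits $\{\bar\Psi>a\}$;*

*for every small enough $h>0$ there is $\alpha>0$ with the following property. Under the law proportional to $\nu+\alpha\omega_h$, and from every $\tau_0\in\mathcal K$, w.h.p. $\bar\Psi(\tau_t)\ge b$ for all large $t$.*

*Proof.* 1\. Take $\tau\ne\bar\tau$ with $\bar\Psi(\tau)\ge a$. The angle $\psi=\angle(\theta,\bar\theta)$ is then acute. Put $A=\ell_\tau(q)$ and $W=L\max_i|\langle\theta,v_i\rangle|\ge L\sin\psi/\sqrt d$. Counting the positive atom and one negative atom gives

$$V_{\omega_0}(\tau)\ge D\cos\psi-A+2(A+W)_+=D\cos\psi+|A+W|+W.$$

Since $V_{\omega_0}(\bar\tau)=D$,

$$\cos\psi\;V_{\omega_0}(\tau)-V_{\omega_0}(\bar\tau)\ge\cos\psi\,\max\{|A|,W\}-D\sin^2\psi>0.\tag{12}$$

The last inequality follows from condition 1) if $\psi>0$, and from $A\ne0$ if $\psi=0$.

Fix $b'\in(b,\bar\Psi(\bar\tau))$, and let $\mathcal A=\{a\le\bar\Psi\le b'\}$. This set is compact, and $V_{\omega_h}\to V_{\omega_0}$ uniformly. So the left side of (12) remains positive on $\mathcal A$ with $\omega_h$ in place of $\omega_0$, for small $h$. The contribution of $\nu$ to the same expression is nonnegative by condition 2). Thus, for any $\alpha>0$, the drift $\bar U$ in (5), taken with comparator $\bar\tau$, has a positive minimum on $\mathcal A$.

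2\. For a regular law, two rules disagree with probability $O(\|\tau-\tau'\|)$, so $G$ is bounded and Lipschitz. The mean flow of $\nu+\alpha\omega_h$ therefore depends continuously on $(\tau_0,\alpha)$. By compactness of $\mathcal K$, we can fix $\alpha>0$ for which condition 3) still holds.

By (7) and Doob's inequality, $\tau_t=\tau_0-\sum_{i<t}\gamma_iG(\tau_i)+E_t$, with $\mathbb E\sup_t\|E_t\|=O(\sqrt\Gamma)$. The mean flow, sampled at the times $\sum_{i<t}\gamma_i$, obeys the same equation with error $O(\Gamma)$. By Gronwall's inequality, their difference tends to zero in probability, uniformly on bounded intervals of flow time. Hence there is $a'\in(a,b')$, independent of the rates, such that w.h.p. some iterate has $\bar\Psi\ge a'$.

3\. Apply (10) with comparator $\bar\tau$, and put $\Xi'=\Xi+V(\bar\tau)\sup_t\gamma_t$. W.h.p., $\Xi'<\min\{a'-a,b'-b\}$. We claim that, once $\bar\Psi$ has reached a level $u\in\{a',b'\}$, it never falls below $u-\Xi'$.

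Otherwise, let $t$ be the first violation, and let $j<t$ be the last index with $\bar\Psi(\tau_j)\ge u$. The iterates strictly between them lie in $\mathcal A$, and $\bar U(\tau_j)\ge-V(\bar\tau)$. Then (10) gives $\bar\Psi(\tau_t)\ge u-\Xi'$, a contradiction.

After reaching $a'$, the potential thus stays above $a$. The iterates cannot stay in $\mathcal A$ forever, since (10) would make $\bar\Psi$ unbounded. So the potential reaches $b'$, and stays above $b$ from then on. □

*Proof of Theorem 3.* By (4), mistakes near the intersection of the two hyperplanes barely change $\Psi$. We use them to move the rule along a level curve of $\Psi$.

1\. Write $\theta_0=c_0\theta^\circ+s_0e$, where $e\perp\theta^\circ$ is a unit vector and $s_0>0$. Consider rules with $\theta=c\theta^\circ+se$ and $s=\sqrt{1-c^2}$. The level curve through $\tau_0$ is

$$c(\mu)=\frac{\Psi(\tau_0)+|\mu^\circ|Q(\pm\mu)}{g(\mu)},\qquad c'=c\mu-\mu^\circ.\tag{13}$$

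Choose an endpoint $\bar\mu$, with $\bar c=c(\bar\mu)$, as follows.

- If $\Psi(\tau_0)>0$, take $\bar\mu=\mu^\circ/\sigma$. By Lemma 1, $\bar c=\sigma\le c_0<1$.
- If $\Psi(\tau_0)=0$, then $c(\mu)\to0$ as $\pm\mu\to\infty$. Take $\bar c<\min\{k,1\}$.
- If $\Psi(\tau_0)<0$, take $\bar\mu=\mu_0$ when $c_0<0$. Otherwise, use the fact that $c(\mu)\to-\infty$ as $\pm\mu\to\infty$, and move in that direction until $c$ first equals $-1/2$.

At a critical point of $c$ we have $c''=c$, so $c$ has no positive local maximum. Also, $c\ge0$ in the first two cases. It follows that $|c|<1$ between $\mu_0$ and $\bar\mu$. The curve thus defines rules $\tau(\mu)$ ending at $\bar\tau=\tau(\bar\mu)$, with $\bar c<k$.

The substitution $(\tau,\tau^\circ,y)\mapsto(-\tau,-\tau^\circ,1-y)$ preserves $\Psi$, $V$, and, almost surely, the algorithm. We may therefore assume $\bar\mu\ge\mu_0$.

2\. Choose $\eta\in(0,1/2)$ with $\bar c+3\eta<k(1-2\eta)$, and with $\bar c+3\eta<0$ if $\bar c<0$. Take $D=1$ and $L=\eta$. Since $|\bar c|<1$, there is a point $q$ with $\ell_{\bar\tau}(q)=0$ and $\ell^\circ(q)=-2\eta$. Choose $a<b$ so close to $\bar\Psi(\bar\tau)$ that condition 1) of Lemma 2 holds, and $\ell_\tau(q-\bar\theta)\le-1+\eta$ on $\{\bar\Psi\ge b\}$.

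For $h\le\eta/2$, the negatives of $\omega_h$ have $\ell^\circ\le-\eta/2$, and its positives have $\ell^\circ\ge-\bar c-3\eta$. Every rule with $\bar\Psi(\tau)\ge b$ misses all these positives, and

$$V_{\omega_h}(\tau^\circ)\le(\bar c+3\eta)_+<k(1-2\eta)\le kV_{\omega_h}(\tau).\tag{14}$$

3\. If $\bar\mu=\mu_0$, take $\nu=0$ and go to step 5. Otherwise, the hyperplane of a rule crosses the line $\mu^\circ\theta^\circ+\mathbb Re$ at the coordinate $r=(\mu-c\mu^\circ)/s$. Along (13),

$$dr/d\mu=\big(s^2+(c')^2\big)/s^3>0.$$

Pick $\mu'\in(\mu_0,\bar\mu)$ with $\bar\Psi(\tau(\mu'))>a$. Pick a compact interval $I$ whose interior contains $[r(\mu_0),r(\mu')]$, with $\max I<r(\bar\mu)$. Let $\nu$ consist of the negatives

$$x=(\mu^\circ-2\zeta)\theta^\circ+Te+\zeta w,$$

where $w$ is uniform in the unit ball, and $T$ is independent of $w$ with density proportional to $\exp(-T/\zeta)$ on $I$. Then $-3\zeta\le\ell^\circ(x)\le-\zeta$. For the rules under consideration,

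$$\ell_\tau(x)=s(T-\tilde r),\qquad|\tilde r-r|\le3\zeta/s,\tag{15}$$

where $\tilde r$ depends on $w$ but not on $T$. In particular, $V_\nu(\bar\tau)=0$ for small $\zeta>0$.

4\. By reflection symmetry of $\nu$, its mean flow keeps $\theta$ in $\mathrm{span}\{\theta^\circ,e\}$. In the coordinates $(c,\mu)$, consider the tube

$$\mu_0\le\mu\le\mu',\qquad|\Psi-\Psi(\tau_0)|\le\beta.$$

Fix $\beta>0$ so small that $s>0$ and $r\in\operatorname{int}I$ throughout the tube, and $\bar\Psi>a$ on its end $\mu=\mu'$.

For small $\zeta$, the value $\tilde r$ stays in a compact subinterval of $\operatorname{int}I$ throughout the tube. Hence $\dot\mu=\nu[\ell_\tau>0]$ is bounded away from zero there. A truncated exponential variable has mean overshoot at most its scale, so (15) gives $\mathbb E_\nu[\ell_\tau\mid\ell_\tau>0]\le\zeta$. By (4),

$$|\dot\Psi|\le4\zeta\,\dot\mu.$$

If $4\zeta(\mu'-\mu_0)<\beta$, the flow must leave the tube through $\mu=\mu'$ in finite time.

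5\. Lemma 2 now applies with $\mathcal K=\{\tau_0\}$. Since $V_\nu(\tau^\circ)=0$ and $\nu$ has no positives, step 2 gives both conclusions. If $\Psi(\tau_0)<0$, then $\bar c+3\eta<0$, and the bounds on $\ell^\circ$ in steps 2 and 3 provide the margin. □

*Proof of Theorem 4.* Fix a unit vector $\theta^\circ$ and a number $m\ge4(1+\operatorname{artanh}(1-\varepsilon))$. Let $\nu$ consist of the negatives $m\theta^\circ+w$, with $w$ uniform in the unit ball. The misclassified values of $w$ form a cap symmetric about $\theta$. The mean flow therefore satisfies

$$\dot\mu=P,\qquad\dot c=-m(1-c^2)P,\qquad P=\mathbb P[\langle\theta,w\rangle>\mu-mc].$$

Suppose $\mu_0=0$ and $-1/(2m)<c_0\le1-\varepsilon$. The quantity $\operatorname{artanh}c+m\mu$ is conserved. As long as $c\ge-1/(2m)$, this gives $0\le\mu\le1/4$, and so $P\ge\mathbb P[\langle\theta^\circ,w\rangle>3/4]>0$. Hence the flow reaches $\{c\le-1/(2m),\ 0\le\mu\le1/4\}$ in finite time. The remaining initial rules of the theorem already lie in this set.

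Take $\bar\tau=\mathrm{vec}[-\theta^\circ,0]$, so that $\bar\Psi=-c\,g(\mu)$ and $V_\nu(\bar\tau)=0$. Set

$$a=\frac{g(1/4)}{4m},\qquad q=0,\qquad D=m+4,\qquad L=\frac{D\sqrt d}{a}.$$

On $\{\bar\Psi\ge a\}$ we have $\langle\theta,\bar\theta\rangle\ge a$, which gives condition 1) of Lemma 2. Choose $b$ so close to $\bar\Psi(\bar\tau)$ that every rule with $\bar\Psi\ge b$ satisfies $\|\theta+\theta^\circ\|\le\varepsilon$ and rejects the unit ball about $D\theta^\circ$. Lemma 2, applied with $h\le1$ to the set of all admissible initial rules, gives the stated behavior. The rule $\tau^\circ=\mathrm{vec}[\theta^\circ,m+2]$ separates the resulting law with margin at least 1. □

## VI. Discussion

### A. Safe Initial Rules

Call $\tau_0$ *safe* for $\tau^\circ$ if $V_*=0$ w.h.p. under every regular law that $\tau^\circ$ separates with a margin. If $\Psi(\tau_0)\ge0$, Theorem 2 and the conditional Borel–Cantelli lemma give $\sum_t\gamma_t\,\mathbb P[J_t\ne0\mid\tau_t]<\infty$ for small rates. As the features and thresholds are bounded, this implies $V_*=0$. Theorem 3 supplies the converse. Thus, for $d\ge2$ and $\theta_0\ne\pm\theta^\circ$, *the initial rule is safe exactly when its Gaussian centroids satisfy $\ell^\circ(m_0)\le0\le\ell^\circ(m_1)$.*

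For $\mu_0=0$, the condition reads

$$|\mu^\circ|\le\sqrt{2/\pi}\,\langle\theta_0,\theta^\circ\rangle.\tag{16}$$

If the reference hyperplane lies farther than $\sqrt{2/\pi}\approx0.798$ from the origin, then even directions arbitrarily close to the correct one are unsafe.

### B. Choice of Feature Coordinates

One labeled pair removes the danger on separable data. Suppose the features lie in a set of diameter at most $\Lambda$ and are separated with margin $\rho$. Given a positive $x_+$ and a negative $x_-$, move the origin to their midpoint and divide all features by $\Lambda$. Start with $\theta_0$ along $x_+-x_-$ and $\mu_0=0$.

In the new coordinates, $|\mu^\circ|<c_0/2$, so (16) holds. Use the constant rate $\gamma=\rho/(4\Lambda)\le1/8$. By the proof of Theorem 2 with $R=1$, each mistake raises $\Psi$ by at least $g(9/8)\rho^2/(8\Lambda^2)$. Since $0\le\Psi\le g(0)$, the algorithm makes at most $16(\Lambda/\rho)^2$ mistakes on any such stream, recovering the order of the classical bound [3].

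### C. Scope and Implications

Retaining the term $-\gamma_t\|G(\tau_t)\|^2$ in the proof of Theorem 1 recovers a conclusion of [1]: along a subsequence, the rate of positive decisions converges to the true rate of positives. This remains so in Theorem 4. There, the sensor approaches the correct alarm rate while every alarm is false, so meeting the alarm budget does not certify successful training.

Theorem 1 bounds the distance-weighted risk (1), rather than the error probability. The laws in Section V are worst-case constructions whose classes may be very unbalanced. When $\Psi(\tau_0)\ge0$, the sharpness in Theorem 3 concerns the prescribed comparator, which need not minimize the risk. The behavior at large learning rates is not addressed here.
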